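# Distance beyond de-correlation: The cost of reading out heterogeneous grid cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid cells in one module differ slightly in spacing and orientation, and Dasbehera, Dogra and Redman have proposed that the resulting de-correlation measures distance. We determine how far such a module can measure, and what a downstream readout must pay for that range. We consider a large population of $N$ independent Poisson grid cells in two dimensions, with spacings and orientations drawn from a fixed regular density. The task is to report whether two locations lie within distance $r$, with fixed relative tolerance and small mean squared error. An unrestricted observer succeeds up to $r=e^{(I/2+o(1))N}$, where $I$ depends on the tuning curve but not on the amount of variability. Our main result concerns readouts that count the active units in one layer of $T$ threshold neurons with arbitrary input weights. For $T$ between $N$ and a small exponential in $N$, their range $R$ satisfies

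$$\log R\asymp \log T\,\cdot\,\log\frac{N}{\log T}.$$

Both bounds are unconditional. Assuming that learning with errors is hard, we also show that no polynomial-time decoder, of any architecture, reaches $\exp(N^{a})$ for any $a>0$. Finally, for $M\le N$ modules and $N\le T\le e^{\sqrt N}$, the best logarithmic dynamic range of the one-layer readouts is of order $M\log T\log N$. This gives multiple modules a computational role even though one heterogeneous module already has exponential capacity.

## Author Summary

A neural population can contain information that the rest of the brain cannot afford to extract. We prove that this happens for distance in a standard model of heterogeneous grid cells. Arbitrarily small variability in spacing and orientation makes the information in one module last over exponentially long distances. At long range, however, that information appears only in the joint activity of large groups of cells, where spiking noise makes it very faint. We find how quickly it fades and construct a readout whose size matches this limit on a logarithmic scale. Further modules extend the range without enlarging the readout needed for each distance.

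## 1 Introduction

Grid cells [2] are organized in modules [3]. The classical theory treats the cells of a module as translates of one another and obtains a large coding range by combining modules [4, 5]. That range remains nearly optimal when the scales of the modules are random [6].

Redman et al. [7] found that spacing and orientation also vary within a module. Dasbehera, Dogra and Redman [1] showed that this variability makes population vectors de-correlate with distance, at multiples of the grid spacing, and they proposed a thresholded downstream neuron to read the signal. They observed a trade-off: more variability improves distinguishability but shortens the range. Their work raises three questions.

- Does the classical exponential range survive heterogeneity?
- Is the trade-off a property of their readout, or does some trade-off constrain every downstream neuron?
- If one heterogeneous module can measure distance, why are there several?

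The last two questions require lower bounds on decoding. Earlier work constructs decoders for homogeneous modules [5, 8, 9, 10], and Fiete, Schwab and Tran [10] point out a connection with lattice problems. The closest limitation is due to Yim et al. [11], who bound the field arrangements that one perceptron can form from homogeneous modules. We know of no earlier lower bound on the size of a network that extracts distance from noisy heterogeneous grid cells.

Here, we address all three questions. First, we find the exact exponential rate of the range of an ideal observer (Sec. 2.2). Next, we bound the distance tuning of every threshold neuron (Sec. 2.3) and construct a matching readout (Sec. 2.4). We then treat arbitrary efficient decoders (Sec. 2.5) and multiple modules (Sec. 2.6).

Several of our tools come from other fields. The lower bound adapts the "bounded independence plus noise" method of Haramaty, Lee and Viola [12], in the form given by Forbes and Kelley [13], together with the Rademacher–Menshov dyadic argument. The construction uses Maurey's sampling argument [14], which Aharonov and Regev [15] applied in a similar way to periodic functions on lattices. The hardness proof uses the exchange of dimension for modulus of Brakerski et al. [16]. A related hardness result for learning one periodic neuron appears in [17]. The ideal observer is treated by random coding and soft covering [18].

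## 2 Results

### 2.1 Heterogeneous grid cells and the distance task

We identify the plane with $\mathbb C$. Let $\Lambda=\mathbb Z+e^{i\pi/3}\mathbb Z$, and give $\mathbb T=\mathbb C/\Lambda$ its uniform probability measure. Let $\kappa$ be the length of the six shortest non-zero vectors of the dual lattice $\Lambda^*$.

Cell $i$ has a phase $\phi_i\in\mathbb T$ and a parameter $z_i\in\mathbb C$. Its spacing is $1/|z_i|$ and its orientation is $-\arg z_i$. Its spike count at location $x$ is

$$n_i(x)\sim \operatorname{Poisson}\big(f(z_ix+\phi_i)\big),\qquad i=1,\dots,N.$$

Given the population, counts are independent across cells and visits. We make two assumptions throughout.

- **(A1)** The tuning curve $f:\mathbb T\to[0,\infty)$ is real-analytic and non-constant, and $\max_{m\ne0}|\hat f(m)|$ is attained only at $|m|=\kappa$.
- **(A2)** All $z_i$ and $\phi_i$ are independent. The $\phi_i$ are uniform. The $z_i$ have a density $p$ that is bounded, compactly supported and of bounded variation.

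Both tuning shapes used in [1], three cosines and a lattice of Gaussians, satisfy (A1). Independent truncated Gaussian spacings and orientations satisfy (A2) for any $\sigma_\lambda,\sigma_\theta>0$, with spacings restricted to a compact interval in $(0,\infty)$.

Fix $\varepsilon\in(0,1/10]$. An *estimator* $X$ is a real function of the population, the two population vectors $n(x),n(y)$, and possibly independent randomness. It **resolves the distance $r$** if, for all $x,y$,

$$\mathbb E(X-1)^2\le\varepsilon^2\ \text{ when }|x-y|\le r,\qquad \mathbb E X^2\le\varepsilon^2\ \text{ when }|x-y|\ge(1+\varepsilon)r.$$

The expectation includes the draw of the population. The displacement $\Delta=y-x$ need not be a multiple of the grid spacing.

The positive constants $c,C$ depend only on $f$. The positive constants $C',r_0,N_0,\gamma_0,\gamma_1$ may also depend on $p$ and $\varepsilon$. Their values may change between statements.

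### 2.2 Any amount of variability gives an ideal observer the same exponential range

Let $\theta,\delta$ be independent and uniform on $\mathbb T$. Given them, let $n,n'$ be independent Poisson counts with means $f(\theta)$ and $f(\theta+\delta)$. Let $I>0$ be the mutual information, in nats, between $\delta$ and $(n,n')$.

**Theorem 1.** *If $0<\gamma<I/2$, then for large $N$ some estimator resolves $r=e^{\gamma N}$. If $\gamma>I/2$, then for large $N$ no estimator resolves any $r\ge e^{\gamma N}$.*

The rate does not involve $p$. For an ideal observer, more variability therefore does not reduce the exponential rate of the range.

### 2.3 The distance tuning of every threshold neuron fades with range

A *threshold neuron* is a function

$$H=\mathbf 1[\,w\cdot n(x)+w'\cdot n(y)>t\,]$$

with arbitrary real weights and threshold. The quantity that governs such neurons is

$$d=d(N,r)=\frac{\log r}{\log(2+N/\log r)}.$$

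The intuition is as follows. A group of cells produces a beat of wavelength $r$ when its wave vectors cancel to within $1/r$. There are roughly $(N/D)^D$ groups of size $D$, so this first happens when $D$ is of order $d$. Each member of the group then loses a constant factor of the signal to spiking noise.

Let $Q$ be the law of one cell's count at a uniform phase. *Fully de-correlated input* means that $n(y)$ is replaced by $N$ independent draws from $Q$.

**Theorem 2.** *Let $N\ge2$ and $e\le r\le e^N$. Let $\Delta$ have a fixed density $\nu\le r^{-2}$. With probability at least $1-C'r^{-1/2}$ over the $z_i$, the following holds for all phases, all $x$, all $k\ge 1$ and all threshold neurons $H_1,\dots,H_k$. The joint law of $(H_1,\dots,H_k)$ at $y=x+\Delta$ is within total variation distance*

$$N^{Ck}e^{-cd}$$

*of its law under fully de-correlated input.*

The weights may be tailored to the population and to the starting location. They may also depend on $n(x)$, so the theorem covers a thresholded inner product of the two population vectors. A monotone activation function with values in $[0,1]$ is a mixture of thresholds, so the case $k=1$ also bounds the mean response of a graded neuron.

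### 2.4 Readout size determines range

A **readout of size $T$** is an estimator

$$X=a+b\sum_{j=1}^T H_j,$$

where the $H_j$ are threshold neurons. All parameters may depend on the population and on independent randomness, but not on the spikes. Integer output weights of either sign can be obtained by repeating or complementing neurons.

Let $T^*(N,r)$ be the smallest size that resolves $r$. Let $R(N,T)$ be the supremum of the distances resolved with size at most $T$.

**Theorem 3 (main result).** *For $N\ge N_0$ and $r_0\le r\le e^{\gamma_0N}$,*

$$N^{-C}e^{cd}\ \le\ T^*(N,r)\ \le\ C'e^{Cd}.$$

*For $N\ge N_0$ and $N\le T\le e^{\gamma_1N}$,*

$$c\,\log T\,\log\frac N{\log T}\ \le\ \log R(N,T)\ \le\ C\,\log T\,\log\frac N{\log T}.$$

The readout that attains the upper bound on $T^*$ does not use the grid phases. Each of its neurons applies integer weights to at most $C'+Cd$ of the differences $n_i(y)-n_i(x)$.

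For large $N$, the theorem makes three predictions.

- **(P1)** For each fixed $a>0$, a bounded number of downstream neurons resolves the distance $N^a$.
- **(P2)** For each fixed $a\ge1$, the range of $N^a$ downstream neurons is $\exp(\Theta(\log^2N))$.
- **(P3)** Any exponential range requires exponentially many downstream neurons.

### 2.5 Under a lattice assumption, no efficient decoder has exponential range

Deep or recurrent circuits might escape Theorem 3. To address them, we use the *learning with errors* problem $\mathrm{LWE}(k,q)$. Its input consists of pairs $(a_l,b_l)$ with $a_l$ independent and uniform in $\mathbb Z_q^k$. One must decide whether the $b_l$ are independent and uniform, or whether

$$b_l=a_l\cdot s+e_l \pmod q.$$

Here the entries of $s$ and the errors $e_l$ are independent centered Gaussians of variance $k$, rounded to integers.

For prime $q$ with $k^2\le q\le k^{O(1)}$, a polynomial-time solution with constant advantage would give a polynomial-time quantum algorithm for approximating the shortest vector length of every $k$-dimensional lattice within a polynomial factor [19, 20]. The standard LWE assumption is that no such solution exists.

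Let $\nu_1$ be uniform on $\{|\Delta|\le r\}$ and let $\nu_0$ be uniform on $\{2r\le|\Delta|\le3r\}$.

**Theorem 4.** *Assume that $f$ can be evaluated, and $p$ sampled, in time polynomial in the number of bits of precision. Let $k\ge2$, $q\ge k^2$ and $r\ge q^{k+3}$. Suppose an algorithm receives the population, $n(0)$ and $n(\Delta)$, and distinguishes $\Delta\sim\nu_1$ from $\Delta\sim\nu_0$ with advantage $\delta$ in time $S$. Then $\mathrm{LWE}(k,q)$ with $2N$ samples can be solved in time $\operatorname{poly}(S,N,\log r)$ with advantage at least*

$$\delta/2-C'N\big(k^2/q+e^{-k/3}\big).$$

*In particular:*

1. *Under the standard LWE assumption, for each fixed $a>0$, no polynomial-time estimator resolves $\exp(N^a)$ for all large $N$.*
2. *Suppose that, for some $a\in(0,1)$, LWE with prime modulus $k^2\le q\le e^{k^a}$ cannot be solved with constant advantage in time $e^{k^a}$. Then the same conclusion holds at $r=\exp((\log N)^{2+2/a})$.*

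The running time includes any wiring or training. The theorem therefore covers networks of any architecture that are built and run in polynomial time.

### 2.6 Multiple modules multiply the accessible range of scales

Consider $M$ independent modules with $N$ cells each. In module $j$, the parameters $z_i$ are drawn from $p$ and divided by a scale $\lambda_j>0$. Downstream neurons may combine all modules.

**Theorem 5.** *Let $N\ge N_0$, $M\le N$ and $N\le T\le e^{\sqrt N}$. Suppose each $r\in[r_1,r_2]$ is resolved by some readout of size at most $T$. Then, whatever the scales,*

$$\log(r_2/r_1)\le C\,M\log T\log N.$$

*For a suitable geometric progression of scales, there is such an interval with $\log(r_2/r_1)\ge c\,M\log T\log N$.*

## 3 Discussion

The trade-off observed in [1] has a counterpart for every threshold neuron. Variability does not affect the exponential rate of the information range, but distinguishability at distance $r$ is at most $N^Ce^{-cd}$ for any choice of weights. Theorem 3 shows that $d$ is the correct exponent, up to constants.

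Existing accounts explain multiple modules through the range or resolution that they add [4, 21, 22]. One heterogeneous module already has exponential range, which weakens that argument. Theorem 5 supplies another. Up to constant factors, multiplying the number of modules by $M$ has the same effect on logarithmic dynamic range as raising the readout size to the power $M$.

**Limitations.** Our results are asymptotic, and we have not estimated the constants for recorded populations. They do not predict the measured ratio between module scales. We assume independent spiking, variability in both spacing and orientation, and exactly periodic rate maps. The positive results also need accurately known grid properties, so drift would limit them in practice.

Theorem 3 concerns the mean squared error of a graded output. It does not bound a network that is required only to put $\sum_jH_j$ on the correct side of a final threshold. Such networks, and deeper ones, are covered conditionally by Theorem 4 when they can be built and run in polynomial time.

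**Future directions.** The leading constant in Theorem 3 remains open. So does the question of whether a local plasticity rule can find the groups of cells that our construction uses.

**Outlook.** De-correlation uses each cell's agreement with its own earlier activity. Our construction shows that beats between cells carry distance much further. This suggests testing downstream neurons for sensitivity to small groups of grid cells whose wave vectors nearly cancel.

## 4 Materials and Methods

### 4.1 Basic estimates

Write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, $\mathrm e(t)=e^{2\pi it}$ and $F=\max f$. On the plane, $\hat u(\xi)=\int u(z)\,\mathrm e(-\langle\xi,z\rangle)\,dz$. We use the identity

$$\langle m,z\Delta\rangle=\langle m\bar z,\Delta\rangle=\langle m\bar\Delta,z\rangle.$$

We also use that the total variation distance between two Poisson laws is at most the difference of their means. Let $\ell_\theta(n)=\operatorname{Poisson}(n;f(\theta))/Q(n)$. Norms of functions of spike counts are $L^2$ norms under $Q$ or its products.

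**Lemma 1.**

(a) *We have $\ell_\theta=\sum_{m\in\Lambda^*}\hat\ell_m\,\mathrm e(\langle m,\theta\rangle)$, where $\hat\ell_0=1$, $\mathbb E_Q\hat\ell_m=0$ for $m\ne0$, and $A:=\sum_m\|\hat\ell_m\|<\infty$.*

(b) *The operator $Ku(\theta)=\mathbb E_Q[u(\ell_\theta-1)]$ from $L^2(Q)$ to $L^2(\mathbb T)$ has norm at most $\rho:=(1-e^{-F})^{1/2}<1$.*

(c) *If $z$ has density at most $P$ and $\nu\le r^{-2}$ is a density, then $\mathbb E|\hat\nu(m\bar z+\zeta)|\le\sqrt P/(\kappa r)$ for all $m\in\Lambda^*\setminus\{0\}$ and $\zeta\in\mathbb C$.*

(d) *Averaging $p$ over each fundamental parallelogram of $\Delta^{-1}\Lambda$ changes it by at most $C'/|\Delta|$ in $L^1$.*

*Proof.* (a) Each derivative of order $j$ of $\operatorname{Poisson}(n;f(\theta))$ in $\theta$ is bounded by $C_j(1+n)^jF^n/n!$. Integrating over $\{f\ge F/2\}$ gives $Q(n)\ge c(F/2)^n/n!$. Hence all derivatives of $\ell_\theta$ are bounded in $L^2(Q)$, and its Fourier coefficients decay rapidly. The other claims follow from $\int\ell_\theta\,d\theta=1$ and $\mathbb E_Q\ell_\theta=1$.

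(b) Every count is zero with probability at least $e^{-F}$. Its law is therefore $e^{-F}\delta_0+\rho^2P_\theta$ for some probability measure $P_\theta$. Thus

$$\|Ku\|^2=\rho^4\operatorname{Var}_\theta(P_\theta u)\le\rho^4\int P_\theta|u|^2\,d\theta\le\rho^2\|u\|^2.$$

(c) Plancherel's identity gives $\mathbb E|\hat\nu(m\bar z+\zeta)|^2\le P|m|^{-2}\int\nu^2\le P/(\kappa r)^2$.

(d) This is the Poincaré inequality for functions of bounded variation, summed over the parallelograms. ∎

### 4.2 Bounding distance tuning (proof of Theorem 2)

**Small groups do not resonate.** Put $D=\lfloor c_0d\rfloor$ for a small $c_0=c_0(f)$. If $D=0$, the claim is trivial after adjusting constants. Otherwise $1\le D\le N$. Since $N/d\le(2+N/\log r)^2$ and $d\le\log r$,

$$D\log\frac{eAN}{\rho D}\le c_0\Big(\log\frac{eA}{\rho c_0}+2\Big)\log r\le\frac14\log r. \tag{1}$$

For $\mathbf m\in(\Lambda^*)^N$, set $\hat\ell_{\mathbf m}=\bigotimes_i\hat\ell_{m_i}$ and $\xi_{\mathbf m}=\sum_im_i\bar z_i$. Define

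$$Z=\sum_{\mathbf m\ne\mathbf m'}\|\hat\ell_{\mathbf m}\|\,\|\hat\ell_{\mathbf m'}\|\,|\hat\nu(\xi_{\mathbf m}-\xi_{\mathbf m'})|,$$

where both vectors have at most $D$ non-zero entries. In each term, apply Lemma 1(c) to a coordinate where the two vectors differ. This gives $\mathbb EZ\le C'(eAN/D)^{2D}/r$. By (1) and Markov's inequality,

$$Z\le\rho^{2D}$$

with probability at least $1-C'r^{-1/2}$. Fix such $z_i$, and any phases and $x$.

**Large groups are damped.** Write $n=n(y)$ and $\theta_i=z_i(x+\Delta)+\phi_i$. Put $\chi_i=\ell_{\theta_i}(n_i)-1$ and $\chi_S=\prod_{i\in S}\chi_i$. Given $\Delta$, the density of $n$ relative to $Q^N$ is $\prod_i(1+\chi_i)$. As in [13], we group large sets by their $D$-th element:

$$\prod_i(1+\chi_i)=\sum_{|S|<D}\chi_S+\sum_{j=1}^N\Phi_j\prod_{i>j}(1+\chi_i),\qquad \Phi_j=\sum_{|S|=D,\ \max S=j}\chi_S. \tag{2}$$

For every $u\in L^2(Q^j)$,

$$\mathbb E_\Delta\big|\mathbb E_Q[u\Phi_j]\big|^2\le2\rho^{2D}\|u\|^2. \tag{3}$$

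To see this, expand $\Phi_j$ by Lemma 1(a) and then expand the square. The off-diagonal terms total at most $Z\|u\|^2$. The diagonal terms total $\sum_S\|K^{\otimes S}u_S\|^2$. Here $u_S$ is the orthogonal projection of $u$ onto functions of $(n_i)_{i\in S}$ that have mean zero in each of these variables. The $u_S$ are mutually orthogonal, so Lemma 1(b) bounds this sum by $\rho^{2D}\|u\|^2$.

**Thresholds cannot collect the damped terms.** Condition on $n(x)$, which is independent of $(\Delta,n)$. Fix an on/off pattern of the $k$ neurons. Let $B(n)$ indicate that this pattern occurs and that all $n_i<N$. Under either input law, the last restriction removes probability at most $NF^N/N!\le Ce^{-N}$.

Multiply (2) by $B$ and average over $Q^N$ and $\Delta$. The term $S=\emptyset$ gives $\mathbb E_QB$. The terms with $0<|S|<D$ total at most $Z$ in absolute value, by the terms of $Z$ with $\mathbf m'=0$. Since $\prod_{i>j}(1+\chi_i)$ is a probability density, the $j$-th remaining term is bounded by

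$$\mathbb E_\Delta\sup_v\big|\mathbb E_Q[B(\cdot,v)\Phi_j]\big|, \tag{4}$$

where $v$ ranges over values of $(n_i)_{i>j}$.

There are at most $2^J$ allowed prefixes $(n_1,\dots,n_j)$, with $J=\lceil N\log_2N\rceil$. For each neuron, sort the prefixes by their weighted sum, reversing the order if that neuron must be on. For every $v$, the prefixes that give its required response form an initial segment. An initial segment is a disjoint union of aligned dyadic blocks, with at most one of each length $2^0,\dots,2^J$.

Choosing one length for each neuron, and intersecting the blocks, defines a partition of the prefixes. These $(J+1)^k$ partitions do not depend on $v$ or $\Delta$. Each $B(\cdot,v)$ is a sum of indicators, with at most one part from each partition. The supremum in (4) is therefore at most

$$\sum_{\text{partitions }\mathcal P}\Big(\sum_{E\in\mathcal P}\big|\mathbb E_Q[\mathbf 1_E\Phi_j]\big|^2\Big)^{1/2}.$$

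By (3) and Jensen's inequality, its mean is at most $\sqrt2(J+1)^k\rho^D$. Summing over $j$ and over patterns bounds the total variation distance by

$$2^k\Big(\rho^{2D}+\sqrt2N(J+1)^k\rho^D+Ce^{-N}\Big)\le N^{Ck}e^{-cd}.\qquad∎$$

### 4.3 Lower bound on readout size (Theorem 3)

Suppose a readout of size $T$ resolves $r$. Take $x=0$ and $\Delta\sim\nu_1$ or $\nu_0$. By Markov's inequality, with probability at least $1/2$ over population and wiring, the two conditional mean squared errors sum to at most $4\varepsilon^2\le1/25$.

On that event, the two means of $X$ differ by at least $3/5$. Moreover, $X$ takes a value within $1/5$ of $1$ and a value within $1/5$ of $0$. These differ by a non-zero integer multiple of $b$, so $|b|\le7/5$. Hence, with probability at least $1/2$,

$$\max_j\big|\mathbb E_{\nu_1}H_j-\mathbb E_{\nu_0}H_j\big|\ge\frac3{7T}. \tag{5}$$

Both densities are at most $r^{-2}$. For $r\ge r_0$, Theorem 2 bounds the left side by $2N^Ce^{-cd}$ with probability greater than $1/2$. This gives $T\ge N^{-C}e^{cd}$. If $r>e^N$, the same argument applies with $d(N,e^N)$ in place of $d$. ∎

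### 4.4 Construction of a matching readout (Theorem 3)

Put $\beta=\varepsilon/6$. The *target* is $1$ if $|\Delta|\le r$ and $0$ if $|\Delta|\ge(1+\varepsilon)r$. All estimates are uniform over these displacements.

**Step 1: a statistic whose peaks reveal distance.** Let $g=\exp((e^{i\alpha}-1)f)$, so that $\mathbb E[e^{i\alpha n}\mid\theta]=g(\theta)$. Put $c_m=|\hat g(m)|^2/2$, and note that $\sum_mc_m\le1$. Uniformly in $m\ne0$, we have $\hat g(m)=i\alpha\hat f(m)+O(\alpha^2)$. By (A1), we can fix $\alpha>0$ and $s\in(0,1)$, depending only on $f$, such that

$$\max_{|m|>\kappa}c_m<s<\max_{|m|=\kappa}c_m.$$

Define

$$h_j=\tfrac12e^{i\alpha(n_j(y)-n_j(x))}-c_0,\qquad t(\xi)=\frac1N\sum_{j=1}^Nh_j\,\mathrm e(-\langle\xi,z_j\rangle),$$

where $c_0$ now denotes $c_m$ at $m=0$. The summands are independent and have modulus at most one. Averaging over spikes, phases and $z_j$ gives

$$\tau_\Delta(\xi):=\mathbb E\,t(\xi)=\sum_{m\ne0}c_m\,\hat p(\xi-m\bar\Delta),\qquad\|\tau_\Delta\|_2\le\|p\|_2. \tag{6}$$

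Let $\Gamma(u)=\max(u-s^2,0)$ and $V(\Delta)=\int\Gamma(|\tau_\Delta|^2)\,d\xi$.

**Lemma 2.**

(a) *There is an $L$ such that, for every $\Delta$, the function $\Gamma(|\tau_\Delta|^2)$ vanishes outside the six discs of radius $L$ centered at $m\bar\Delta$, $|m|=\kappa$.*

(b) *$V$ is continuous and has a limit $V_\infty>0$ as $|\Delta|\to\infty$.*

(c) *There is a real polynomial $\Pi$, in the real and imaginary parts of finitely many values of its argument, such that $|V(\Delta)+\Pi(\tau_\Delta)-V_\infty|\le\beta V_\infty$ for all $\Delta$.*

*Proof.* (a) By the Riemann–Lebesgue lemma, choose $L$ such that $|\hat p(\xi)|<s-\max_{|m|>\kappa}c_m$ for $|\xi|\ge L$. If $\kappa|\Delta|>2L$, each $\xi$ is within $L$ of at most one point $m\bar\Delta$. Then (6) gives $|\tau_\Delta|\le s$ outside the six discs. On the remaining bounded set of $\Delta$, we have $\tau_\Delta(\xi)\to0$ uniformly as $|\xi|\to\infty$. Enlarging $L$ covers this case.

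(b) Continuity follows from (a) and joint continuity of $\tau_\Delta(\xi)$. As $|\Delta|\to\infty$, we have $\tau_\Delta(m\bar\Delta+u)\to c_m\hat p(u)$, uniformly for $|u|\le L$ and $|m|=\kappa$. Thus $V$ has a limit, which is positive because $\hat p(0)=1$.

(c) The function $\tau_\Delta$ is the Fourier transform of $p(z)\sum_{m\ne0}c_m\mathrm e(\langle m,z\Delta\rangle)$. The sum is real-analytic in $z$ and positive at $z=0$, so it vanishes only on a null set. Hence $\tau_\Delta\not\equiv0$.

Set $\tau_\infty=0$. The map $\Delta\mapsto\tau_\Delta$ is continuous from the compact space $\mathbb C\cup\{\infty\}$ to the topology of pointwise convergence. The function $V_\infty-V$, extended by zero at infinity, is continuous and constant on the fibres of this map. It therefore defines a continuous function on the compact image. The Stone–Weierstrass theorem gives $\Pi$. ∎

Fix a smooth $\psi:\mathbb C\to[0,1]$ that equals $1$ for $|\xi|\le\kappa(1+\varepsilon/3)$ and $0$ for $|\xi|\ge\kappa(1+2\varepsilon/3)$. Define

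$$\mathcal X(\tau)=\frac1{V_\infty}\Big[\int\psi(\xi/r)\,\Gamma(|\tau(\xi)|^2)\,d\xi+\Pi(\tau)\Big]. \tag{7}$$

For $r\ge r_0$ and $\tau=\tau_\Delta$, the integral equals $V(\Delta)$ when the target is $1$. When the target is $0$, the integral vanishes and $|\Pi(\tau_\Delta)|\le2\beta V_\infty$. Thus $\mathcal X(\tau_\Delta)$ is within $2\beta$ of the target.

**Step 2: a polynomial of degree of order $d$.** For a constant integer $D_0$, set

$$\eta^2=\frac{128\log(Nr)}N,\qquad D=D_0+\left\lceil\frac{4\log r}{s^2\log(1/(4\eta^2))}\right\rceil.$$

We choose $D_0$ large, then $\gamma_0$ small, and then $N_0$ large. This makes $\eta$ as small as required. Treating $r\ge N$ and $r<N$ separately gives $\log(1/(4\eta^2))\ge\frac12\log(2+N/\log r)$. Since also $d\le\log r\le N\eta^2/128$, we obtain

$$D\le D_0+1+8d/s^2,\qquad D/N\le2\eta,\qquad(2\eta)^{s^2D}\le r^{-2}. \tag{8}$$

Let $G(u)=\mathbb E\,\Gamma(\operatorname{Binomial}(D,u)/D)$ be the Bernstein polynomial of $\Gamma$. On $[0,1]$,

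$$0\le G\le1,\qquad|G-\Gamma|\le D^{-1/2},\qquad G(u)\le2^Du^{s^2D}.$$

Expanding it gives $G(u)=\sum_{s^2D<k\le D}G_ku^k$ with $\sum_k|G_k|\le3^D$. Let $X_1$ be (7) with $G$ in place of $\Gamma$ and $t$ in place of $\tau$.

At each $\xi$, Hoeffding's inequality gives $\mathbb P(|t-\tau_\Delta|>\eta/2)\le4(Nr)^{-8}$. Both functions are $C'$-Lipschitz. A net of mesh $1/N$ therefore shows that, except with probability $C(Nr)^{-6}$,

$$\sup_{|\xi|\le2\kappa r}|t-\tau_\Delta|\le\eta. \tag{9}$$

Assume (9). Fix $s_1\in(0,s)$ with $(2s_1)^{s^2}\le1/4$, and arrange that $\eta\le s_1$ and $s^2D\ge2$. We split the integral into two regions.

- The region $|\tau_\Delta|>s_1$ has area at most $C'$, by (6). There, $|G(|t|^2)-\Gamma(|\tau_\Delta|^2)|\le D^{-1/2}+2\eta$.
- Elsewhere, $\Gamma(|\tau_\Delta|^2)=0$ and $|t|\le2\max(|\tau_\Delta|,\eta)\le2s_1$. By (8),
$$G(|t|^2)\le2^{-D}|t|^{s^2D}\le2^{-D}\big(4|\tau_\Delta|^2+r^{-2}\big).$$
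The integral of this bound over $|\xi|\le2\kappa r$ is at most $C'2^{-D}$.

When (9) fails, the error is at most $C'r^2$. Also, $\mathbb E|\Pi(t)-\Pi(\tau_\Delta)|^2\le C'/N$. Altogether,

$$\mathbb E\big(X_1-\mathcal X(\tau_\Delta)\big)^2\le C'\big(D_0^{-1}+\eta^2+N^{-1}\big),$$

with $C'$ independent of $D_0$. Our choices make this at most $\beta^2$.

**Step 3: the coefficients have a small sum.** Expanding a power of $t$ gives

$$\int\psi(\xi/r)|t|^{2k}d\xi=\frac1{N^{2k}}\sum_{\mathbf i,\mathbf j\in[N]^k}r^2\hat\psi(r\zeta_{\mathbf i\mathbf j})\prod_{l=1}^kh_{i_l}\bar h_{j_l},\qquad\zeta_{\mathbf i\mathbf j}=\sum_l(z_{i_l}-z_{j_l}).$$

If $\mathbf i$ and $\mathbf j$ differ as multisets, some $z_j$ has a non-zero integer coefficient in $\zeta_{\mathbf i\mathbf j}$. Then $\zeta_{\mathbf i\mathbf j}$ has density at most $\|p\|_\infty$, so

$$\mathbb E|r^2\hat\psi(r\zeta_{\mathbf i\mathbf j})|\le\|p\|_\infty\|\hat\psi\|_1.$$

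For $s^2D<k\le D$, the fraction of pairs with equal multisets is at most $k!/N^k\le(D/N)^{s^2D}\le r^{-2}$, by (8). These pairs also contribute at most $C'$ to the coefficient sum.

Each $h_j$ is a combination of an exponential and a constant, with absolute coefficients summing to at most one. Taking $D_0\ge\deg\Pi$, we conclude that

$$X_1=\sum_{w\in\mathbb Z^N,\ \|w\|_1\le2D}v_w\,e^{i\alpha w\cdot(n(y)-n(x))},\qquad\mathbb E\sum_w|v_w|\le C'3^D.$$

The $v_w$ depend only on the $z_j$.

**Step 4: sampling the neurons.** Put $W=\sum_w|v_w|$ and $W_0=C'3^D/\beta^2\ge1$. If $W>W_0$, output zero. This happens with probability at most $\beta^2$, and the error is then at most one. If $W=0$, output $X_1=0$.

Otherwise, draw $T_0=\lceil W_0^2/\beta^2\rceil$ independent vectors $w_l$ with probabilities $|v_w|/W$, and put

$$X_2=\frac W{T_0}\sum_l\cos(\alpha S_l+\arg v_{w_l}),\qquad S_l=w_l\cdot(n(y)-n(x)).$$

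Given the population and spikes, $X_2$ has mean $X_1$ and variance at most $\beta^2$.

Given the population and wiring, $\mathbb ES_l^2\le CD^2$. Clip each integer $S_l$ to $[-J,J]$, and round the resulting cosine to a multiple of $1/J$. By Chebyshev's inequality, this changes $X_2$ by at most $CDW_0/J$ in root mean square. Take $J=\lceil CDW_0/\beta\rceil$.

Each rounded cosine has at most $2J$ jumps, each a multiple of $1/J$ of size at most $2$. It is therefore a constant plus $1/J$ times a sum of at most $4J^2$ threshold neurons, with inputs $S_l$ or $-S_l$. We obtain a readout of size

$$4J^2T_0\le C'D^2\,81^D\le C'e^{Cd}.$$

Its root mean squared error is at most $2\beta+\beta+\beta+\beta+\beta=\varepsilon$.

**The range law.** The function $d(N,r)$ increases with $r$, and its definition implies

$$\log r\asymp d\,\log(2+N/d).$$

For $T\ge N\ge N_0$, the construction succeeds when $d\le c\log T$, and Sec. 4.3 excludes $d\ge C\log T$. A small $\gamma_1$ keeps the first range inside $r\le e^{\gamma_0N}$ and excludes all $r\ge e^N$. Substitution gives the bounds on $R(N,T)$. ∎

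### 4.5 The ideal observer (proof of Theorem 1)

**Two estimates.** The likelihood ratio of a pair of counts with relative phase $\delta$, with respect to $Q\otimes Q$, is

$$\omega_\delta(n,n')=\int\ell_\theta(n)\ell_{\theta+\delta}(n')\,d\theta=\sum_m\hat\ell_{-m}(n)\hat\ell_m(n')\,\mathrm e(\langle m,\delta\rangle).$$

If the phases are not observed, the data $(z,n(x),n(y))$ have density

$$\mathcal R_\Delta=\prod_i\omega_{z_i\Delta}\big(n_i(x),n_i(y)\big)$$

relative to $\mathbb P_*=(p\otimes Q\otimes Q)^N$.

Since $\|\omega_\delta\|\le A^2$, each term of $\log\mathcal R_\Delta$ has bounded second moment under displacement $\Delta$. By Lemma 1(d), its mean tends to $I$ as $|\Delta|\to\infty$. Thus, for each $\beta'>0$, there is an $L_1$ such that

$$\mathbb P_\Delta\big(|N^{-1}\log\mathcal R_\Delta-I|>\beta'\big)\to0\quad\text{uniformly for }|\Delta|\ge L_1. \tag{10}$$

Next, let $k(\Delta,\Delta')=\mathbb E_z\mathbb E_{Q\otimes Q}[\omega_{z\Delta}\omega_{z\Delta'}]$. Expanding the second factor gives

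$$k(\Delta,\Delta')-1=\sum_{m\ne0}\int p(z)u_m(z)\,\mathrm e(\langle m\bar\Delta',z\rangle)\,dz,\qquad|u_m|\le A^2\|\hat\ell_m\|^2,$$

where $u_m$ does not depend on $\Delta'$. By Plancherel's identity, $\int|k-1|^2d\Delta'\le C'$ for every $\Delta$. Hence $k\le1+N^{-2}$ outside a set of $\Delta'$ of area at most $C'N^4$. Outside that set,

$$\mathbb E_\Delta\mathcal R_{\Delta'}=\mathbb E_*[\mathcal R_\Delta\mathcal R_{\Delta'}]=k^N\le e^{1/N}. \tag{11}$$

**Above the threshold.** Choose $\beta'<2\gamma-I$. For $\nu=\nu_0$ or $\nu_1$, put

$$U=\int\mathcal R_\Delta\,\mathbf 1\big[\mathcal R_\Delta\le e^{N(I+\beta')}\big]\,\nu(\Delta)\,d\Delta.$$

By (10), $\mathbb E_*U\to1$. By (11),

$$\mathbb E_*U^2\le e^{1/N}+C'N^4e^{N(I+\beta')}r^{-2}\to1.$$

Thus $U\to1$ in $L^2$, while the discarded part tends to zero in $L^1$. Under both choices of $\nu$, the data are within $o(1)$ of $\mathbb P_*$ in total variation.

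Knowing the phases does not help. With $N$ fixed, draw $x$ uniformly from a disc whose radius tends to infinity. Almost surely there is no non-trivial relation $\sum_im_i\bar z_i=0$ with $m_i\in\Lambda^*$. By Weyl's criterion, $(z_ix+\phi_i)_i$ then becomes uniform on $\mathbb T^N$ for every $\phi$. By Scheffé's lemma, the joint law of phases and data converges in total variation to one in which the phases are independent of the data.

An estimator resolving $r$, thresholded at $1/2$, would distinguish $\nu_1$ from $\nu_0$ with both error probabilities at most $4\varepsilon^2$. This is a contradiction.

**Below the threshold.** Choose $\beta'\in(0,1)$ with $2\gamma<(1-\beta')(I-\beta')$. Use the first $N_1=\lfloor(1-\beta')N\rfloor$ cells to compute $\mathcal R$. Take a square net of mesh $N^{-2}$ with a uniform random shift. List its points $\Delta'$ that satisfy

$$|\Delta'|\le r+1\quad\text{and}\quad\mathcal R_{\Delta'}\ge e^{N_1(I-\beta')}.$$

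For every true $\Delta$, (11) and Markov's inequality bound the expected list length by

$$C'N^8+CN^4r^2e^{-N_1(I-\beta')}\le C'N^8.$$

If $L_1+1\le|\Delta|\le r$, the net point nearest to $\Delta$ is listed with probability $1-o(1)$. This follows from (10), since the data laws at the two displacements differ by at most $C'/N$.

Let $\Omega$ be the union of the discs of radius $L+1$ centered at $m\bar\Delta'$, for $|m|=\kappa$ and listed $\Delta'$. Add one fixed disc containing the discs of Lemma 2(a) for all $|\Delta|\le L_1+1$. With probability $1-o(1)$, the set $\Omega$ consists of at most $N^9$ discs, and restricting the integral in (7) to $\Omega$ leaves $\mathcal X(\tau_\Delta)$ unchanged. This holds for either target, because the integrand vanishes when the target is $0$.

Compute $t$ from the remaining cells, which are independent of $\Omega$. Hoeffding's inequality and a net give $\sup_\Omega|t-\tau_\Delta|\to0$ in probability. Once this supremum is below $s/2$, both integrands vanish on $\Omega$ outside $\{|\tau_\Delta|>s/2\}$, a set of bounded area. The restricted statistic evaluated at $t$ is therefore $\mathcal X(\tau_\Delta)+o(1)$ in probability. Thresholding it at $1/2$ returns the target with probability $1-o(1)$, uniformly in $x,y$. ∎

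### 4.6 Reduction from learning with errors (proof of Theorem 4)

Fix $\nu\in\{\nu_0,\nu_1\}$ and draw $\Delta_0\sim\nu$. We turn samples $2j-1$ and $2j$ into cell $j$.

1. Draw a point from $p$, and expand its two coordinates in the basis $(1,e^{i\pi/3})$ in base $q$.
2. Overwrite digits $2,\dots,k+1$ after the point with the entries of $a_{2j-1}$ in the first coordinate and of $a_{2j}$ in the second. Call the result $z_j$.
3. Put $B_j=(b_{2j-1}+b_{2j}e^{i\pi/3})/q$, and draw $\phi_j$ uniformly.
4. Draw two Poisson counts with means $f(\phi_j)$ and $f(\phi_j+z_j\Delta_0+B_j)$.

Give this population and these counts to the algorithm. Polynomially many bits of precision make all rounding errors negligible.

Step 2 preserves any density that is constant on the parallelograms of $q^{-1}\Lambda$. By Lemma 1(d), the $z_j$ are independent, each within $C'/q$ of $p$ in total variation. They are also independent of the secret $s$.

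**Uniform samples.** Each $B_j$ is uniform on $q^{-1}\Lambda/\Lambda$, independently of $(z,\phi,\Delta_0)$. The second counts are therefore within $CN/q$ of independent draws from $Q$. Thus the output is within $C'N/q$ of a law that does not depend on $\nu$.

**LWE samples.** Except with probability $CNe^{-k/3}$, all entries of the secret and all errors have absolute value at most $k$. Put $Y=\sum_{l=1}^ks_lq^l$. Modulo one, each coordinate of $q^lz_j$ is within $1/q$ of the corresponding inserted digit divided by $q$. Hence

$$z_jY=B_j+O(k^2/q)\pmod\Lambda.$$

Up to total variation distance $CNk^2/q$, the counts are therefore those at locations $0$ and $\Delta_0+Y$. This displacement is independent of $(z,\phi)$. Its law is within $C/q$ of $\nu$, because $|Y|\le kq^{k+1}\le r/q$.

By the triangle inequality, one of the two choices of $\nu$ distinguishes LWE samples from uniform samples with the stated advantage.

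An estimator that resolves $r$ gives $\delta\ge1-8\varepsilon^2$. For the two consequences, take a prime $q\in[N^2k^2,2N^2k^2]$, with $k=\lfloor N^{a/2}\rfloor$ in the first case and $k=\lceil(\log N)^{2/a}\rceil$ in the second. In both cases $q^{k+3}\le r$ for large $N$, and the loss in advantage tends to zero. The modulus and running time are polynomial in $k$ in the first case and at most $e^{k^a}$ in the second. ∎

### 4.7 Multiple modules (proof of Theorem 5)

Put $R=\exp(C_1\log T\log N)$ for a large $C_1=C_1(f)$. For large $N$, we have $R\le e^N$. We show that no distance $r$ outside

$$\bigcup_{j=1}^M[\lambda_j/R,\ \lambda_jR]$$

can be resolved. Take $x=0$ and $\Delta\sim\nu_0$ or $\nu_1$.

In modules with $\lambda_j>rR$, every phase moves by at most $C'/R$. Replace their counts at $y$ by fresh counts at $x$. This costs at most $C'N^2/R$ in total variation. The new counts are independent of $\Delta$, so we condition on them.

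The other modules have $\lambda_j<r/R$ and contain $N'\le N^2$ cells. Their parameters are independent, with densities at most $\|p\|_\infty(r/R)^2$. Lemma 1(c) therefore gives the bound $C'/R$. This bound and independence are the only properties of the $z_i$ used in Sec. 4.2. If $N'>0$, Theorem 2 thus applies with $(N',R)$ in place of $(N,r)$, and $d(N',R)\ge\frac13C_1\log T$. If $N'=0$, no dependence on $\Delta$ remains.

With probability greater than $1/2$, every threshold neuron then satisfies

$$|\mathbb E_{\nu_1}H-\mathbb E_{\nu_0}H|\le2N^{2C}T^{-cC_1/3}+C'N^2/R<\frac3{7T}.$$

This contradicts (5). The interval $[r_1,r_2]$ is therefore covered by $M$ intervals of logarithmic length $2\log R$, which proves the upper bound.

For the converse, Theorem 3 and rescaling show that module $j$ alone resolves every distance in $[\lambda_jr_0,\lambda_jR_1]$, where $\log R_1=c\log T\log N$. Choosing $\lambda_j=(R_1/r_0)^j$ places these intervals end to end. ∎
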